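# A Short Stability Proof for Dynamic Backstepping Controllers of Parabolic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gehring, Schwämmle, Irscheid and Deutscher recently proposed a dynamic state feedback for coupled diffusion-reaction systems with strictly ordered, spatially varying diffusion coefficients and Robin boundary conditions. Their theorem states that the closed loop is exponentially stable if the assigned target system is well-posed and exponentially stable. It rests on two backstepping kernels, whose existence is taken from two separate successive approximation arguments. This paper gives a self-contained proof in which both kernels are obtained, as weak solutions, from d'Alembert's formula and one contraction estimate. It needs neither artificial boundary conditions nor estimates of kernel derivatives. It also covers the Dirac terms that can arise where plant and controller meet. An example shows that stability can be lost if these terms are omitted.

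**Keywords:** Backstepping, parabolic systems, dynamic controllers, transformation operators

## I. INTRODUCTION

Backstepping stabilizes a boundary-controlled system by mapping it into a stable target system with a Volterra transformation [2]. Coupled diffusion-reaction systems were treated in [3] for constant coefficients and in [4], [5] for spatially varying ones. If the diffusion coefficients differ, the target systems of [4], [5] contain a coupling that the designer cannot choose. Building on the hyperbolic design in [6], Gehring, Schwämmle, Irscheid and Deutscher [1] remove this restriction with a dynamic state feedback.

Their stability result [1, Theorem 1] follows quickly once two Volterra transformations are available, so the work lies in constructing the kernels. The first kernel is taken from [5]. There, the kernel equations are split into diagonal and off-diagonal boundary value problems, moved to canonical coordinates, completed by artificial boundary conditions (BCs) and solved by successive approximation. The other known route [4], for Dirichlet BCs, passes to $2n^2$ transport equations and invokes the existence theorem of [7]. For the second kernel, [1] appeals to an adaptation of the constant-coefficient proof in [3].

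Here, one lemma replaces both constructions. The idea is to regard all data of the kernel equations, including the boundary data, as *sources* of a wave equation. The response to a point source is a step function on a cone, and the cone can be oriented so that it stays below the diagonal. Superposition then gives a contraction in a weighted supremum norm. No boundary value problem is solved and no kernel is differentiated. The theorem follows for the controller of [1], under the assumptions of [1], and for every admissible choice of kernels. It does not require piecewise $C^2$ regularity or uniqueness of the kernels, and we do not prove these.

Several ingredients are borrowed. The controller and its chain of transformations are those of [1]. Building transformation operators from the wave equation is classical [10], and singular scalar potentials are treated in [11]. Inverting the unperturbed commutator before iterating goes back to Friedrichs [12]. The Liouville substitution and an orientation that depends on the sign of $\lambda_i-\lambda_j$ appear in [5]. The function $\omega_\theta$ in our weight comes from the hyperbolic theory [7], [8]; see [9] for a fixed-point treatment in that setting.

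*Notation:* Let $\Delta=\{(z,\zeta):0\le\zeta\le z\le1\}$, let $\mathrm e_i$ be the $i$th unit vector and let $\delta_a$ be the Dirac mass at $a$. Bounded functions are Borel and defined everywhere. The $L_2$ norm is $\|\cdot\|$; an equivalent weighted norm only changes constants. For a bounded matrix function $N$ on $\Delta$, put
$$
(T_Nf)(z)=f(z)+\int_0^zN(z,\zeta)f(\zeta)\,\mathrm d\zeta .
$$
The $l$th power of $T_N-I$ has norm at most $(\sup|N|)^l/(l-1)!$, so $T_N$ is boundedly invertible on $L_2$.

## II. SYSTEM DESCRIPTION AND OBJECTIVE

### A. System Definition

The plant is
$$
\begin{aligned}
\partial_tx&=\Lambda(z)\partial_z^2x+A(z)x,\\
\partial_zx(0,t)&=Q_0x(0,t),\qquad \partial_zx(1,t)=Q_1x(1,t)+u(t),
\end{aligned}\tag{1}
$$
with $z\in[0,1]$ and $x(z,t),u(t)\in\mathbb R^n$. As in [1], the matrix $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ is $C^2$ with $\lambda_1>\dots>\lambda_n>0$ on $[0,1]$, the matrix $A$ is $C^1$, and $Q_0,Q_1\in\mathbb R^{n\times n}$ are arbitrary.

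Solutions of all systems below are continuous in $L_2$ for $t\ge0$. For $t>0$ they are continuously differentiable in $L_2$, take values in $H^2$ and satisfy the equations.

### B. Dynamic State Feedback

We recall the design of [1]. It involves two kernels $K,L$ and a bounded, strictly lower triangular matrix function $A_0$, all specified in Section II-C. Put
$$
\phi_i(z)=\int_0^z\lambda_i(\zeta)^{-1/2}\,\mathrm d\zeta,\qquad \sigma_i=\phi_n^{-1}\circ\phi_i,\qquad \ell_i=\sigma_i(1).
$$
Then $\sigma_i\in C^3$ and $\lambda_i(\sigma_i')^2=\lambda_n\circ\sigma_i$. Moreover, $\sigma_n(z)=z$ and $0<\ell_i<1$ for $i<n$.

Define $\bar D=\operatorname{diag}(\bar d_i)$ and $\bar A_0$ by $\bar d_i\circ\sigma_i=\lambda_i\sigma_i''$ and $\mathrm e_i^\top\bar A_0\circ\sigma_i=\mathrm e_i^\top A_0$, with the $i$th rows equal to zero on $(\ell_i,1]$. Let
$$
\bar Q_0=\operatorname{diag}\Big(\frac1{\sigma_i'(0)}\Big)Q_0,\qquad
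\Phi(z)=\exp\int_0^z\frac{\bar D(\zeta)}{2\lambda_n(\zeta)}\,\mathrm d\zeta,\qquad
\bar A=-\lambda_n\Phi''\Phi^{-1}.
$$
The diagonal matrix $\Phi$ is continuous and piecewise $C^2$, with $\Phi(0)=I$ and $\Phi'(1)=0$.

*Remark 1.* If $\sigma_i''(1)\ne0$, then $\Phi'$ jumps at $\ell_i$. We take $\Phi''$ in the sense of distributions, so $\bar A$ has a Dirac term there. This point is not discussed in [1]. Section IV-B shows that the theorem fails if the term is dropped.

The controller state $w$ has components $w_i$ on $[\ell_i,1]$, $i<n$. The transformed states are
$$
\tilde x=T_{-K}x,\qquad
\chi_i=\begin{cases}\tilde x_i\circ\sigma_i^{-1}&\text{on }[0,\ell_i],\\ w_i&\text{on }(\ell_i,1],\end{cases}\qquad
\bar\chi=T_L^{-1}\Phi\chi .\tag{2}
$$
For $i<n$, the controller dynamics and its output are
$$
\begin{aligned}
\partial_tw_i&=\lambda_n\partial_z^2w_i, & w_i(\ell_i,t)&=\tilde x_i(1,t),\\
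\partial_zw_i(1,t)&=v_i(t), & \tilde u_i(t)&=\sigma_i'(1)\,\partial_zw_i(\ell_i,t).
\end{aligned}\tag{3}
$$
The loop is closed by
$$
\tilde u_n=v_n,\qquad u=\tilde u-Q_1x(1,t)+\mathcal F_Kx,\qquad v=\Phi(1)^{-1}\big(\bar v+\mathcal F_L\bar\chi\big).\tag{4}
$$
Here $\mathcal F_Nf=(T_Nf-f)'(1)$, which [1] writes out by Leibniz's rule as
$$
\mathcal F_Nf=N(1,1)f(1)+\int_0^1\partial_zN(1,\zeta)f(\zeta)\,\mathrm d\zeta\tag{5}
$$
(see Section IV-A). The target system is
$$
\begin{aligned}
\partial_t\bar\chi&=\lambda_n\partial_z^2\bar\chi+B(z)\bar\chi,\\
\partial_z\bar\chi(0,t)&=B_0\bar\chi(0,t),\qquad \partial_z\bar\chi(1,t)=\bar v(t),
\end{aligned}\tag{6}
$$
where $B\in C^1([0,1])^{n\times n}$, $B_0\in\mathbb R^{n\times n}$ and $\bar v$ are chosen by the designer.

### C. Kernel Equations

Each kernel has to link two operators of the form
$$
\begin{aligned}
\mathcal Pf&=\Lambda f''+Pf, & f'(0)&=Qf(0),\\
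\mathcal Ry&=\Lambda y''+Vy+Gy(0), & y'(0)&=\hat Qy(0).
\end{aligned}
$$
The matrices $P$ and $G$ are bounded. The matrix $V$ is diagonal, and it is the sum of a bounded function and finitely many Dirac terms in $(0,1)$. The two cases are:

| $N$ | diffusion matrix | $P$ | $Q$ | $V$ | $G$ | $\hat Q$ |
|---|---|---|---|---|---|---|
| $-K$ | $\Lambda$ | $A$ | $Q_0$ | $0$ | $A_0$ | $Q_0$ |
| $L$ | $\lambda_nI$ | $B$ | $B_0$ | $\bar A$ | $\Phi\bar A_0$ | $\bar Q_0+\Phi'(0)$ |

The domain of $\mathcal P$ consists of all $f\in H^2$ with the stated BC. The domain of $\mathcal R$ consists of all continuous, piecewise $H^2$ functions $y$ with the stated BC for which the distribution $\mathcal Ry$ lies in $L_2$. Nothing is imposed at $z=1$. We call a bounded $N$ a *kernel* if
$$
T_Nf\in\operatorname{dom}\mathcal R\quad\text{and}\quad \mathcal RT_Nf=T_N\mathcal Pf\qquad\text{for all }f\in\operatorname{dom}\mathcal P.\tag{7}
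$$

This is the weak form of the kernel equations. For smooth $N$, two integrations by parts turn (7) into
$$
\begin{aligned}
&\Lambda(z)\partial_z^2N-\partial_\zeta^2(N\Lambda(\zeta))=NP(\zeta)-V(z)N &&\text{in }\Delta,\\
&\Lambda\,\mathrm d_zN+\Lambda\,\partial_zN+\partial_\zeta(N\Lambda(\zeta))=P-V,\quad \Lambda N=N\Lambda &&\text{on }\zeta=z,\\
&\partial_\zeta(N\Lambda(\zeta))-N\Lambda(0)Q=G &&\text{on }\zeta=0,
\end{aligned}
$$
together with $N(0,0)=\hat Q-Q$, where $\mathrm d_z$ is the derivative along the diagonal. The two rows of the table give the two sets of kernel equations in [1], whose purpose there is to ensure (7). We work with (7) only.

In the next lemma and its proof, $\Lambda$ is either diffusion matrix in the table, and $\lambda_j,\phi_j$ refer to that matrix. Call the position $(i,j)$ *free* if $\lambda_j>\lambda_i$.

**Lemma 1 (Existence of kernels).** *Let $P,V,G$ be as above, and let $\hat Q_{ij}=Q_{ij}$ at all free positions. After suitable bounded functions are added to the free entries of $G$, a kernel exists.*

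For the first row of the table, start from $G=0$. The lemma gives $K$ and a strictly lower triangular $A_0$. The second row has no free positions, so the lemma gives $L$ with $G$ unchanged.

The argument has four steps, of which the first three prove the lemma:

1. A preliminary transformation brings each row of (7) into normal form.
2. A point source is treated explicitly.
3. Point sources are superposed, which leads to a contraction.
4. The closed loop is mapped onto the target system.

## III. PROOF OF CLOSED-LOOP STABILITY

### A. Preliminary Transformation

With $\mathcal Df=\Lambda^{1/2}f'$, the product rule gives
$$
\Lambda^{3/4}(\Lambda^{1/4}f)''=\mathcal D^2f+\Lambda^{3/4}(\Lambda^{1/4})''f .
$$
Substitute $\Lambda^{1/4}f$ and $\Lambda^{1/4}y$ for $f$ and $y$. This preserves the form of $T_N$ and the assumptions on $P$ and $V$. It multiplies $G$ and $\hat Q-Q$ on both sides by invertible diagonal matrices. We may therefore assume
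$$
\mathcal Pf=\mathcal D^2f+Pf,\qquad \mathcal Ry=\mathcal D^2y+Vy+Gy(0),
$$
with the BCs $\mathcal Df(0)=Qf(0)$ and $\mathcal Dy(0)=\hat Qy(0)$.

Since $V$ is diagonal, the rows of (7) are independent. Fix $i$, put $s=\phi_i(z)$, and call $j$ free if $(i,j)$ is free. We seek the $i$th row of $N$ in the form $k(z,\zeta)\Lambda^{-1/2}(\zeta)$, so that $(T_Nf)_i=f_i+\mathcal Nf$ with
$$
\mathcal Nf=\sum_j\int_0^zk_j(z,\zeta)f_j(\zeta)\,\mathrm d\phi_j(\zeta).
$$
It suffices that, for all $f\in\operatorname{dom}\mathcal P$, the function $\mathcal Nf$ is continuous and
$$
\begin{aligned}
\mathrm d_s^2\mathcal Nf-\mathcal N\mathcal D^2f={}&\mathrm e_i^\top\big[(P-V)f-Gf(0)\big]+\mathcal NPf-V_{ii}\,\mathcal Nf\\
&+\mathrm e_i^\top(\hat Q-Q)f(0)\,\delta_0
\end{aligned}\tag{8}
$$
holds in the sense of distributions on $-\infty<s<\phi_i(1)$, with all functions extended by zero to $s<0$. Indeed, for $s>0$, (8) is the $i$th row of $\mathcal RT_Nf=T_N\mathcal Pf$, and it shows that $\mathcal Nf$ is piecewise $H^2$. The mass at $s=0$ states that $\mathrm d_s\mathcal Nf(0+)=\mathrm e_i^\top(\hat Q-Q)f(0)$, which is the BC for $T_Nf$.

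### B. Point Sources

Extend the diffusion coefficients to $\mathbb R$ by their end values. For the $j$th component, a point $p=(z,\zeta)$ with $\zeta\ge0$ has the coordinates $(s,r)=(\phi_i(z),\phi_j(\zeta))$. For a source $p_0=(z_0,\zeta_0)\in\Delta$ with coordinates $(s_0,r_0)$, define
$$
E_j(p,p_0)=\begin{cases}
\tfrac12\mathbf 1_{\{|r-r_0|\le s-s_0\}}+\tfrac12\mathbf 1_{\{r+r_0\le s-s_0\}}, & j\text{ not free},\\[3pt]
-\tfrac12\mathbf 1_{\{|s-s_0|\le r_0-r\}}, & j\text{ free}.
\end{cases}
$$
These are fundamental solutions of $\partial_s^2-\partial_r^2$. The first cone opens to the right and is reflected at $r=0$. The second opens downward. We need two properties.

*Support.* Choose $m>1$ with $\sqrt{\lambda_j/\lambda_i}\ge m$ for all free $j$. For $1/m\le\theta\le1$, put
$$
\omega_\theta(p)=\phi_i(z)-\theta\phi_i(\zeta).
$$
Suppose $E_j(p,p_0)\ne0$. If $j$ is not free, then $|\phi_i(\zeta)-\phi_i(\zeta_0)|\le|r-r_0|\le s-s_0$. If $j$ is free, then $\phi_i(\zeta_0)-\phi_i(\zeta)\ge m(r_0-r)$ and $|s-s_0|\le r_0-r$. In both cases,
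$$
\omega_\theta(p)-\omega_\theta(p_0)\ge\min\{1-\theta,\ \theta m-1\}\,\max\{|s-s_0|,|r-r_0|\}.
$$
Taking $\theta=1$ gives $\zeta\le z$. Hence the part of the cone with $z\le1$ lies in $\Delta$. Now fix $\theta\in(1/m,1)$ and write $\omega=\omega_\theta$. Then, for some $c>0$,
$$
\omega(p)-\omega(p_0)\ge c\,|p-p_0|\qquad\text{whenever }E_j(p,p_0)\ne0.\tag{9}
$$

*Response.* Let $F=f_j\circ\phi_j^{-1}$ and $(\mathcal EF)(s)=\int_{r\ge0}E_j(p,p_0)F(r)\,\mathrm dr$ for $s\le\phi_i(1)$. Then
$$
(\mathcal EF)''-\mathcal E(F'')=F(r_0)\,\delta_{s_0}+E_j|_{r=0}\,F'(0)-F(0)\,\nu_j,\tag{10}
$$
where $\nu_j=\frac12(\delta_{s_0-r_0}+\delta_{s_0+r_0})$ for free $j$, and $\nu_j=0$ otherwise.

To check this, put $\tau=s-s_0$. The function $\mathcal EF$ is Lipschitz, with
$$
(\mathcal EF)'=\begin{cases}
\tfrac12\big[F(r_0+\tau)+F(|r_0-\tau|)\big]\mathbf 1_{\{\tau>0\}}, & j\text{ not free},\\[3pt]
\tfrac12\operatorname{sgn}(\tau)\,F(r_0-|\tau|)\,\mathbf 1_{\{|\tau|<r_0\}}, & j\text{ free}.
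\end{cases}\tag{11}
$$
The jumps of (11) give the Dirac terms in (10). Between the jumps, a second differentiation gives the values of $F'$ at the moving endpoints of the integration intervals. The integral $\mathcal E(F'')$ consists of the same values and the contribution $-E_j|_{r=0}F'(0)$ of the fixed endpoint $r=0$. This proves (10).

### C. Superposition

For a row $\mu=(\mu_1,\dots,\mu_n)$ of finite signed measures on $\Delta$, define the bounded functions
$$
(\Gamma\mu)_j(p)=\int_\Delta E_j(p,p_0)\,\mathrm d\mu_j(p_0).
$$
Suppose that $k=\Gamma\mu$. By Fubini's theorem, $\mathcal Nf$ is a superposition of the uniformly Lipschitz functions $\mathcal EF$, so it is continuous. Integrate (10) against $\mu_j$, sum over $j$ and use $\mathcal Df(0)=Qf(0)$. This gives
$$
\mathrm d_s^2\mathcal Nf-\mathcal N\mathcal D^2f=\mu f+k(z,0)Qf(0)-\eta f(0).\tag{12}
$$
Here $\eta_j=\int\nu_j\,\mathrm d\mu_j$, and $\mu f$ is the distribution $\varphi\mapsto\sum_j\int_\Delta\varphi(\phi_i(z))f_j(\zeta)\,\mathrm d\mu_j(z,\zeta)$.

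Comparison with (8) dictates the sources. Let $\mu[k]$ be the sum of the four measures
$$
\begin{array}{ll}
\mathrm e_i^\top\big(P(z)-V(z)\big)\,\mathrm ds & \text{on the diagonal }\zeta=z,\\[3pt]
-\big(\mathrm e_i^\top G(z)+k(z,0)Q\big)\,\mathrm ds & \text{on the edge }\zeta=0,\\[3pt]
k(z,\zeta)\Lambda^{-1/2}(\zeta)\big(P(\zeta)-V_{ii}(z)I\big)\,\mathrm d\zeta\,\mathrm ds & \text{on }\Delta,\\[3pt]
\mathrm e_i^\top(\hat Q-Q)\,\delta_{(0,0)} & \text{at the origin}.
\end{array}
$$
A Dirac term of $V_{ii}$ contributes an atom to the first measure and a density on a vertical segment to the third. If
$$
k=\Gamma\mu[k],\tag{13}
$$
then (12) is exactly (8), with $\mathrm e_i^\top G+\eta$ in place of $\mathrm e_i^\top G$.

We solve (13) in the Banach space of bounded row-valued functions on $\Delta$ with the norm $\|k\|_\gamma=\sup_\Delta e^{-\gamma\omega}|k|$, $\gamma>0$. The map $k\mapsto\mu[k]$ is affine, and
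$$
\big|\mu[k]-\mu[0]\big|\le C\|k\|_\gamma\,e^{\gamma\omega}\rho,\qquad
\rho=(1+|V_{ii}(z)|)\,\mathrm dz\,\mathrm d\zeta+\mathrm dz\,\delta_0(\mathrm d\zeta).
$$
By (9), with constants independent of $\gamma$,
$$
\big\|\Gamma\mu[k]-\Gamma\mu[0]\big\|_\gamma\le C'\|k\|_\gamma\,\sup_{p\in\Delta}\int_\Delta e^{-c\gamma|p-p_0|}\,\mathrm d\rho(p_0)\le\frac{C''}{\gamma}\,\|k\|_\gamma .
$$
For the last inequality, integrate first in $\zeta_0$ in the first part of $\rho$, and in $z_0$ in the second. For large $\gamma$ the map is a contraction, so (13) has a solution.

It remains to check that $\eta$ is a permitted change of $G$. If $j$ is not free, then $\eta_j=0$. If $j$ is free, then $\eta_j$ is the mean of the images of $\mu_j$ under the two maps $\phi_i(z)\pm\phi_j(\zeta)$. Since $V_{ij}=0$ and $\hat Q_{ij}=Q_{ij}$, the measure $\mu_j$ consists of bounded densities on $\Delta$, on the edge, on finitely many vertical segments and on the diagonal. The derivatives of the two maps in $z$, in $\zeta$ and along the diagonal are
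$$
\lambda_i^{-1/2},\qquad \pm\lambda_j^{-1/2},\qquad \lambda_i^{-1/2}\pm\lambda_j^{-1/2}.
$$
All of these are bounded away from zero. By a change of variables, $\eta_j$ has a bounded density, and it vanishes for $s<0$ because $r_0\le s_0$. This proves Lemma 1. ∎

### D. Closed Loop

Every kernel satisfies
$$
T_N(\operatorname{dom}\mathcal P)=\operatorname{dom}\mathcal R.\tag{14}
$$
Indeed, given $y\in\operatorname{dom}\mathcal R$, solve the linear initial value problem $\mathcal Pf=T_N^{-1}\mathcal Ry$, $f(0)=y(0)$, $f'(0)=Qy(0)$. By (7), the difference $h=T_Nf-y$ solves $\Lambda h''+Vh=0$ with $h(0)=h'(0)=0$. The jumps of $h'$ are proportional to $h$, so $h=0$.

**Theorem 1 (Closed-loop stability, [1, Theorem 1]).** *Let the plant satisfy the assumptions of Section II-A, and let $B\in C^1([0,1])^{n\times n}$ and $B_0\in\mathbb R^{n\times n}$. Then $K$ and a bounded, strictly lower triangular $A_0$ satisfying (7) exist. For every such pair there is an $L$ satisfying (7), with $\bar A$ as in Remark 1.*

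*Take any such kernels, and suppose that $B$, $B_0$ and $\bar v$ make (6) well-posed and exponentially stable in the (weighted) $L_2$ norm. Then the closed loop (1)–(4) has a unique solution for every initial state compatible with its BCs. The norms $\|x(\cdot,t)\|$ and $\|w(\cdot,t)\|$ decay exponentially, at least at the rate of (6).*

*Proof.* The kernels exist by Lemma 1. Each map in (2) is boundedly invertible in $L_2$ and independent of time. Thus $(x,w)\mapsto\bar\chi$ is a bijection that preserves time regularity, and
$$
C^{-1}\|\bar\chi\|\le\|x\|+\|w\|\le C\|\bar\chi\|.\tag{15}
$$
We show that it maps the closed loop onto (6).

By (7) and (14) for $-K$, and by the formula for $u$ in (4), the plant equations are equivalent to
$$
\partial_t\tilde x=\Lambda\partial_z^2\tilde x+A_0\tilde x(0,t),\qquad \partial_z\tilde x(0,t)=Q_0\tilde x(0,t),\qquad \partial_z\tilde x(1,t)=\tilde u .
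$$
For $i<n$, the last BC and the conditions at $\ell_i$ in (3) say exactly that the two pieces of $\chi_i$ join to an $H^2$ function. By the chain rule, plant and controller dynamics together are therefore equivalent to
$$
\begin{aligned}
\partial_t\chi&=\lambda_n\partial_z^2\chi+\bar D\partial_z\chi+\bar A_0\chi(0,t),\\
\partial_z\chi(0,t)&=\bar Q_0\chi(0,t),\qquad \partial_z\chi(1,t)=v .
\end{aligned}\tag{16}
$$
For continuous, piecewise $H^2$ functions $\chi$, the product rule and $2\lambda_n\Phi'=\Phi\bar D$ give the distributional identity
$$
\lambda_n(\Phi\chi)''+\bar A\Phi\chi=\Phi(\lambda_n\chi''+\bar D\chi').
$$
Let $\mathcal R$ be the operator from the second row of the table, and recall that $\Phi(0)=I$ and $\Phi'(1)=0$. Then (16) holds if and only if $y=\Phi\chi$ satisfies
$$
y\in\operatorname{dom}\mathcal R,\qquad \partial_ty=\mathcal Ry,\qquad \partial_zy(1,t)=\Phi(1)v .
$$
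By (7) and (14) for $L$, the first two conditions are the PDE and the left BC of (6). Since $\partial_zy(1,t)=\partial_z\bar\chi(1,t)+\mathcal F_L\bar\chi$, the formula for $v$ in (4) turns the third into $\partial_z\bar\chi(1,t)=\bar v$.

Hence the solutions and the compatible initial states of the closed loop correspond one-to-one to those of (6). Well-posedness carries over, and (15) gives the decay. ∎

In particular, a bound $\|\bar\chi(t)\|\le Me^{-\alpha t}\|\bar\chi(0)\|$ for (6) yields
$$
\|x(t)\|+\|w(t)\|\le C^2Me^{-\alpha t}\big(\|x(0)\|+\|w(0)\|\big).
$$
Since $\bar\chi(0,t)=x(0,t)$, the input-output decoupling observed in [1] for diagonal $B$ and $B_0$ follows as well.

## IV. FEEDBACK GAINS AND AN EXAMPLE

This section is not needed for the proof. It describes the gains of the constructed kernels and justifies Remark 1.

### A. Form of the Gains

If $p$ moves by $\varepsilon$, then $E_j(p,\cdot)$ changes only on strips of width $O(\varepsilon)$ in $s_0\pm r_0$. By the change of variables used for $\eta$, these strips have $|\mu_j|$-mass $O(\varepsilon)$. In both rows of the table, the only exception is the mass on the diagonal when the two diffusion coefficients coincide. In that case, for $p\in\Delta$,
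$$
E_j\big(p,(z_0,z_0)\big)=\tfrac12\mathbf 1_{\{2s_0\le s+r\}}+\tfrac12\mathbf 1_{\{2s_0\le s-r\}}.
$$
So a bounded density on the diagonal contributes a Lipschitz function, and the atom at the origin contributes a constant. It follows that $K$ is Lipschitz, and that $L$ is Lipschitz apart from the steps generated by the Dirac terms of $\bar A$.

The steps are differentiated explicitly in (11). For the Lipschitz part, the difference quotients in $z$ at $z=1$ are bounded, and they converge when tested against the dense set $\operatorname{dom}\mathcal P$. Their weak limit is a bounded function, and (5) holds with this limit as $\partial_zN(1,\cdot)$.

By (11), a Dirac term of $\bar A$ at $\ell_i$ adds a Dirac term to $\partial_zL_{ii}(1,\cdot)$. The feedback then also uses the value of $\bar\chi_i$ at the point $\phi_n^{-1}(|2\phi_i(1)-\phi_n(1)|)$, with $\phi_i$ as in Section II-B.

### B. Omitting the Dirac Term

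Let $n=2$, $\lambda_1=(2-z/2)^4$, $\lambda_2=1$ and $A=Q_0=Q_1=0$, and take $K=A_0=0$. Then
$$
\sigma_1(z)=\frac z{4-z},\qquad \Phi_{11}(z)=1+\min\{z,\tfrac13\},\qquad \bar A_{11}=\tfrac34\delta_{1/3}.
$$
Choose the stable target system with $B=-\alpha I$, $\alpha>0$, $B_0=0$ and $\bar v=0$. Reading $\Phi''$ pointwise would give $\bar A=0$. The resulting kernel equations have a diagonal solution with
$$
L_{11}=(1+\partial_z)\,J_0\Big(\sqrt{\alpha(z^2-\zeta^2)}\Big),
$$
where $J_0$ is the Bessel function. We show that this choice leaves the closed loop unstable for small $\alpha$.

Let $y_\beta$ solve $y''+\frac34\delta_{1/3}\,y=\beta y$ with $y(0)=y'(0)=1$, and put $f_\beta=T_{L_{11}}^{-1}y_\beta$. Then $\Phi\chi=e^{\beta t}y_\beta\,\mathrm e_1$ is a closed-loop solution if and only if $f_\beta'(1)=0$.

For $\alpha=\beta=0$, we have $L_{11}=1$ and $y_0=\Phi_{11}$. Thus $f_0'+f_0=y_0'$ and $f_0(0)=1$, which gives $f_0'(1)=-e^{-2/3}$. By continuity, $f_0'(1)<0$ for small $\alpha>0$. For such an $\alpha$ and $\beta\to\infty$,
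$$
f_\beta'(1)=y_\beta'(1)+O(\sup|y_\beta|)=\tfrac12\sqrt\beta\,e^{\sqrt\beta}+O\big(e^{\sqrt\beta}\big)>0 .
$$
Hence $f_\beta'(1)=0$ for some $\beta>0$, and the corresponding plant state grows exponentially.

## V. CONCLUDING REMARKS

Both transformations of the dynamic backstepping design solve the same problem (7). Once the boundary data are written as sources, this problem is settled by the explicit identity (10) and the cone inequality (9). Variable coefficients, full Robin matrices and the junction terms only change the sources. The triangular coupling $A_0$ is the trace that the downward cones leave on the edge $\zeta=0$. With equal diffusion coefficients there are no such cones, which is why $B$ and $B_0$ can be assigned freely.
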